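\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\W{\mathbf{W}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bc{\mathbf{c}}
\def\be{\mathbf{e}}
\def\bp{\mathbf{p}}
\def\br{\mathbf{r}}
\def\s{\sigma}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\M{\mathcal{M}}
\def\intr{\operatorname{int}}

\title{The Smallest Reduced Parameter Space for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Zhou and Xiu proposed to train ReLU networks with unit weight vectors and with threshold bounds that double from layer to layer. We determine how far such a reduction can go when the network structure is fixed. Let the domain $D$ be a convex body, and let the input dimension and the hidden widths $J_1,\dots,J_L$ be at least two. The smallest threshold bound in hidden layer $m\ge2$ that loses no function is exactly $\operatorname{diam}(D)\sqrt{J_1\cdots J_{m-1}}$. More generally, we find the smallest closed symmetric set to which the weights and threshold of a neuron can be confined. Any smaller set leaves a positive training error on some data that the unconstrained network fits exactly. In contrast, one additional neuron in the first hidden layer makes all later thresholds arbitrarily small.
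\end{abstract}

\section{Introduction}\label{sec:intro}

Many choices of parameters in a neural network (NN) produce the same function, so a training algorithm need not search all of them. Each neuron computes
\begin{equation}
\s(\w\cdot\x_{in}+b)
\end{equation}
from its input $\x_{in}$, its weights $\w$ and its threshold $b$. Throughout this paper, $\s(r)=\max(r,0)$ is the rectified linear unit (ReLU).

For one hidden layer and a bounded domain $D$, Qin, Zhou and Xiu \cite{QZX} proved that one may require $\|\w\|=1$ and $|b|\le X_B=\sup_{\x\in D}\|\x\|$, allowing the number of neurons to change. For the $m$-th hidden layer of a deep network they proposed
\begin{equation}\label{old}
\|\w\|=1,\qquad |b|\le 2^{m-1}X_B .
\end{equation}
Their experiments compare constrained and unconstrained networks of the same structure. A tighter constraint, given only for one hidden layer on $[0,1]$, performed better still. This raises the question of the tightest constraint that a given structure admits.

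The purpose of this paper is to answer that question. Let $J_1,\dots,J_L$ be the hidden widths and put
\begin{equation}\label{Rm}
R_m=\operatorname{diam}(D)\sqrt{J_1\cdots J_{m-1}},\qquad R_1=\operatorname{diam}(D).
\end{equation}
No function is lost if the hyperplane of every neuron in layer $m\ge2$ is required to meet the cube $[0,R_{m-1}]^{J_{m-1}}$. This is elementary. Our main result, Theorem \ref{thm:main}, is the converse: when $D$ is a convex body and the input dimension and widths are at least two, \emph{every hyperplane that meets the cube is needed}. In particular, the optimal threshold bound is $R_m$. On the unit square, \eqref{old} is exponentially too generous at width three, exact at width four, and exponentially too restrictive from width five on.

For the converse we must exhibit networks that cannot be rewritten with other parameters. This is a question of identifiability. Rolnick and Kording \cite{RK} recovered parameters from the way the zero set of a neuron bends at the zero sets of earlier neurons. Identifiability results for non-increasing widths appear in \cite{PL,BBM}, for widths at least the input dimension in \cite{GLR}, and for two hidden layers in \cite{GGM}. The closest result is due to Grillo and Mont\'ufar \cite{GM}: every structure with input dimension and widths at least two has some open set of parameters that are identifiable among all parameters.

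We need identifiable networks at prescribed locations, and the intersection criterion of \cite{RK,GLR,GM} does not reach them. It requires the zero sets of any two neurons in adjacent layers to meet. In a reduced network, a neuron in layer $m$ with $|b|>R_{m-1}\sqrt{J_{m-1}-1}$ can vanish only where all its inputs are positive, so within $D$ it meets none of the zero sets of the preceding layer. We therefore prove a criterion in which one neuron per layer is exempt from all intersection conditions. From the earlier work we borrow the use of bends to order the layers \cite{RK,PL}, a transversality condition \cite{Masden}, and the strategy of treating generic competitors first and removing the others by a dimension count \cite{GM}.

Section \ref{sec:constraints} derives the constraints and states the main theorem. Section \ref{sec:ident} proves the identifiability criterion, and Section \ref{sec:optimal} uses it to prove the theorem. Section \ref{sec:examples} evaluates the bounds for the two-dimensional networks tested in \cite{QZX}.

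\section{Constraints for NNs with Fixed Structure}\label{sec:constraints}

Let $D\subset\R^d$ be compact and convex with nonempty interior. A network of structure $\{d,J_1,\dots,J_L,1\}$, with $L\ge2$ and $J_0=d$, is given by
\begin{equation}\label{net}
\begin{split}
\y^{(0)}&=\x,\\
\z^{(m)}&=\W^{(m)}\y^{(m-1)}+\bb^{(m)},\quad \y^{(m)}=\s(\z^{(m)}),\qquad m=1,\dots,L,\\
N_\theta(\x)&=\bc\cdot\y^{(L)}+c_0 ,
\end{split}
\end{equation}
where $\theta$ collects all parameters. ``Neuron'' and ``layer'' always refer to hidden ones. A neuron $u$ has pre-activation $z_u$ and output $y_u$. We say that $u$ vanishes, or is positive, where $z_u$ does or is.

\subsection{Weight Constraints}

Two operations preserve $N_\theta$. One may \emph{permute} the neurons of a layer. One may also \emph{rescale} a neuron, multiplying its weights and threshold by a positive number and dividing its outgoing weights by that number. Let $\M$ be the set of parameters for which every row of every $\W^{(m)}$ has Euclidean norm one. If no row is zero, then exactly one rescaling, found layer by layer, brings $\theta$ into $\M$.

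A \emph{constraint} $\Omega$ is a sequence of closed sets $\Omega_m\subset\S^{J_{m-1}-1}\times\R$, $m=1,\dots,L$. Since the numbering of neurons is arbitrary, we require $\Omega_m$ for $m\ge2$ to be invariant under permutations of the entries of $\w$. Let $\M_\Omega$ consist of those $\theta$ in which every neuron of layer $m$ has $(\w,b)\in\Omega_m$, for all $m$.

The constraint is \emph{lossless} if every $N_\theta$ coincides on $D$ with some $N_{\hat\theta}$, $\hat\theta\in\M_\Omega$. It is \emph{symmetric} if $\Omega_m=-\Omega_m$ for all $m$. All the constraints in \cite{QZX} are symmetric.

\subsection{Threshold Constraints}

Put $K_0=D$ and $K_m=[0,R_m]^{J_m}$, and define
\[
P_m=\left\{(\w,b):\ \|\w\|=1,\ \ \w\cdot\y+b=0\ \text{ for some }\y\in K_{m-1}\right\}.
\]
With $\w_\pm=\s(\pm\w)$, the condition on the threshold for $m\ge2$ reads
\begin{equation}\label{Pm}
-R_{m-1}\|\w_+\|_1\le b\le R_{m-1}\|\w_-\|_1 .
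\end{equation}
For $D=[0,1]$, the set $P_1$ is the tighter constraint of \cite[Section 5.1.1]{QZX}.

\begin{proposition}\label{prop:upper}
The symmetric constraint $(P_1,\dots,P_L)$ is lossless.
\end{proposition}

\begin{proof}
We treat the layers in order. Assume $\y^{(m-1)}(D)\subset K_{m-1}$, and let $u$ be in layer $m$. A constant contribution of $u$ can be moved into the thresholds of the next layer, or into $c_0$.

If the weights of $u$ are zero, move its constant output forward, set its outgoing weights to zero, and give it any unit weight vector. Otherwise rescale it to unit weights. If now $z_u<0$ on $D$, set the outgoing weights to zero and raise the threshold until $z_u$ has a zero in $D$. If $z_u>0$ on $D$, subtract $\min_Dz_u$ from the threshold and move this constant forward. In the remaining case $z_u$ already has a zero, because $D$ is connected.

Thus $z_u$ vanishes somewhere in $D$, and the parameters of $u$ lie in $P_m$. The oscillation of $z_u$ on $D$ is at most $R_1$ if $m=1$. For $m\ge2$ it is at most $\|\w\|_1R_{m-1}\le\sqrt{J_{m-1}}\,R_{m-1}=R_m$. Hence $0\le y_u\le R_m$ on $D$, and the induction continues.
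\end{proof}

Our main result shows that no hyperplane can be removed from these sets.

\begin{theorem}\label{thm:main}
Let $d,J_1,\dots,J_L\ge2$. Suppose that a constraint $\Omega$ omits a point of $P_1$ from $\Omega_1$, or omits a point $(\w,b)\in P_m$ with $b\ge0$ from $\Omega_m$ for some $m\ge2$. Then there are a network $\theta$ of the same structure and a finite set $X\subset D$ such that
\begin{equation}\label{gap}
\inf_{\hat\theta\in\M_\Omega}\ \sum_{\x\in X}\left|N_{\hat\theta}(\x)-N_\theta(\x)\right|^2>0 .
\end{equation}
Consequently, a symmetric constraint is lossless if and only if $\Omega_m\supset P_m$ for every $m$.
\end{theorem}

The proof is completed in Section \ref{sec:optimal}. The deep networks of \cite{QZX} have $c_0=0$. The lower bound \eqref{gap} holds for them too, because shifting $c_0$ in $\theta$ does not change the infimum.

The largest value of $|b|$ is $X_B$ on $P_1$ and $R_m$ on $P_m$, $m\ge2$. This gives the optimal intervals.

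\begin{corollary}\label{cor:box}
Let $d,J_1,\dots,J_L\ge2$ and $\beta_m\in[0,\infty]$. The constraint $\|\w\|=1$, $|b|\le\beta_m$ in layer $m$ is lossless if and only if
\[
\beta_1\ge X_B,\qquad \beta_m\ge\operatorname{diam}(D)\sqrt{J_1\cdots J_{m-1}},\quad m=2,\dots,L .
\]
\end{corollary}

In particular, a shorter interval in one layer cannot be compensated by longer intervals in the others.

\subsection{One Additional Neuron}

It is essential that the structure is fixed.

\begin{proposition}\label{prop:spare}
Let $\epsilon>0$. Every network \eqref{net} coincides on $D$ with a network of structure $\{d,J_1+1,J_2,\dots,J_L,1\}$ that has unit weights, $|b|\le X_B$ in layer $1$, and $|b|\le\epsilon$ in all other layers.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:upper}. Add to layer $1$ a neuron with unit weights and threshold $-X_B$. Its output is zero on $D$. Connect it to every neuron of layer $2$ with weight $T$, and let $\lambda=\sqrt{1+T^2}$. Divide $\W^{(2)}$ and $\bb^{(2)},\dots,\bb^{(L)}$ by $\lambda$, and multiply $\bc$ by $\lambda$. The function is unchanged and all rows have norm one. Now take $T$ large.
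\end{proof}

So \eqref{old} loses nothing if one more neuron is allowed, but then no growth of the thresholds is needed.

\section{Identifiability Property}\label{sec:ident}

From now on $d,J_1,\dots,J_L\ge2$. Fix $\bp\in\intr D$ and orthonormal vectors $\be,\be'$, and consider the plane
\[
\Pi=\{\bp+s\be+t\be':\ s,t\in\R\}.
\]
Until Step 5 of Proposition \ref{prop:generic}, all networks are restricted to $\Pi$. Thus $\y^{(0)}=(s,t)^T$, and $\W^{(1)}$, $\bb^{(1)}$ denote the parameters of the restriction. A \emph{kink} is a point of $\Pi$ near which $N_\theta$ is not affine.

\subsection{Generic Networks}

A \emph{pattern} is a sequence $A=(A_1,\dots,A_L)$ of diagonal $0/1$ matrices, with $A_m$ of size $J_m$. Replacing $\s$ in each layer $m$ by multiplication by $A_m$ turns $z_u$ into an affine function $z_u^A$. It turns $\partial_sN_\theta$ into
\[
g(A)=\bc^TA_L\W^{(L)}\cdots A_1\W^{(1)}(1,0)^T .
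\]
Let $\br_m^T$ be the second row of $\W^{(m+1)}$ for $m<L$, and let $\br_L=\bc$. We call $\theta$ \emph{generic} if the following hold.
\begin{itemize}
\item[(G1)] If, for one pattern $A$, some of the functions $z_u^A$ have a common zero in $\Pi$, then their gradients are linearly independent.
\item[(G2)] Let $A$ range over the patterns with all $A_m\ne0$, where we also allow entries $-1$ in $A_L$. The numbers $g(A)$ are nonzero and pairwise distinct.
\item[(G3)] Let $m<L$, and let $B_m,B_{m+1}$ be diagonal $0/1$ matrices with first entry $1$ and $\operatorname{rank}B_m\ge2$. Then the rows
\begin{equation}\label{rows}
\br_m^TB_m\W^{(m)},\qquad \br_{m+1}^TB_{m+1}\W^{(m+1)}B_m\W^{(m)}
\end{equation}
are linearly independent.
\end{itemize}
Applying (G2) to single paths shows that $\W^{(2)},\dots,\W^{(L)}$ and $\bc$ have no zero entries.

\begin{lemma}\label{lem:null}
The non-generic points of $\M$ form a semialgebraic set $Z$ with $\dim Z<\dim\M$.
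\end{lemma}

\begin{proof}
The conditions are semialgebraic and invariant under rescaling. It therefore suffices to show that they hold almost everywhere in the full parameter space.

For (G1), fix the weights and $A$. The vector of values $z_u^A(\bp)$ is an invertible triangular affine function of the thresholds. If $\sum\alpha_u\nabla z_u^A=0$ is a nontrivial relation, a common zero forces $\sum\alpha_uz_u^A(\bp)=0$. This happens only for a null set of thresholds.

For (G2), expand $g(A)$ over the paths $(j_1,\dots,j_L)$. Different paths give different monomials, with coefficients $\prod_m(A_m)_{j_mj_m}$. This array of coefficients is nonzero and determines $A$. Hence the $g(A)$ are distinct nonzero polynomials.

For (G3), one instance with a nonzero $2\times2$ minor suffices. Let $B_m$ have ones at positions $i\ne j$. Take $\br_{m+1}=(1,0,\dots,0)^T$. Let the first two rows of $\W^{(m+1)}$ be the $i$-th and $j$-th coordinate vectors, and let rows $i,j$ of $\W^{(m)}$ be independent.
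\end{proof}

\begin{lemma}\label{lem:local}
Let $\theta$ be generic. At most two neurons vanish at any $\x\in\Pi$, and two vanish at only finitely many points.
\begin{itemize}
\item[(a)] If only $u$ vanishes at $\x$, then $z_u$ is affine and nonconstant near $\x$. If moreover every other layer has a positive neuron at $\x$, then $\x$ is a kink. The last hypothesis holds whenever $N_\theta$ is not constant near $\x$.
\item[(b)] Let $u\ne v$ vanish at $\x$, with the layer of $u$ no later than that of $v$. Then near $\x$
\begin{equation}\label{bend}
z_v=\zeta+\omega\,\s(z_u),
\end{equation}
where $(z_u,\zeta)$ are affine coordinates centered at $\x$. The constant $\omega$ is zero if the layers are equal, and nonzero if they are adjacent.
\end{itemize}
\end{lemma}

\begin{proof}
The neurons that do not vanish at $\x$ keep their signs nearby. Let $A$ record the neurons that are positive at $\x$. Condition (G1) for this pattern gives the first sentence, since there are finitely many patterns, and also the first claim of (a).

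If every other layer has a positive neuron, the pattern on the side $z_u>0$ contains no zero matrix. By (G2), $\partial_sN_\theta$ is nonzero on that side and takes a different value on the other. If instead some other layer is entirely negative, then $N_\theta$ is constant near $\x$.

In (b), take $\zeta=z_v^A$ and use (G1). The constant $\omega$ is the sum of the weight products over the paths from $u$ to $v$ through positive neurons. For adjacent layers it is a single weight.
\end{proof}

In case (b), the two zero sets consist locally of four rays that alternate around $\x$. The rays of $u$ are collinear, and those of $v$ are collinear exactly when $\omega=0$. No ray of $u$ is collinear with a ray of $v$.

\subsection{Identifiability among Generic Networks}

Call the first neuron of each layer its \emph{carrier}, and call the other neurons \emph{ordinary}. Fix a layer $k<L$ and a square $Q=\{|s|,|t|\le\rho\}\subset\Pi\cap\intr D$, with interior $Q^\circ$ in $\Pi$. Our criterion consists of four conditions.
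\begin{itemize}
\item[(C1)] All carriers are positive on $Q$.
\item[(C2)] For each ordinary $u$, the function $z_u$ is strictly monotone in $s$ on $Q$ and has opposite signs on the sides $s=\pm\rho$. Its zero set in $Q$ is then a continuous graph $\Gamma_u=\{s=\varphi_u(t)\}$.
\item[(C3)] For ordinary $u,v$ in different layers, $\Gamma_u$ and $\Gamma_v$ \emph{cross}, meaning that $\varphi_u-\varphi_v$ has opposite signs at $t=\pm\rho$.
\item[(C4)] For each $m$ there is a point $\x_m\in\Pi\cap\intr D$ at which the carrier of layer $m$ vanishes and no other neuron does. At $\x_k$, all other carriers are positive. At $\x_m$ with $m\ne k$, the carrier of layer $k$ and all ordinary neurons outside layer $k$ are positive.
\end{itemize}

\begin{proposition}\label{prop:generic}
Let $\theta,\hat\theta\in\M$ be generic, and let $\theta$ satisfy {\rm(C1)--(C4)}. If $N_{\hat\theta}=N_\theta$ on $D$, then $\hat\theta$ is a permutation of $\theta$.
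\end{proposition}

\begin{proof}
Hats mark quantities that belong to $\hat\theta$.

\emph{Step 1. Each curve belongs to one neuron of $\hat\theta$, in the correct layer.} We work in $Q^\circ$. By (C1) and (G2), $N_\theta$ is not constant on any open subset. By Lemma \ref{lem:local}, and because the set of kinks is closed, the kinks are exactly the points of the curves $\Gamma_u$.

At each point of $\Gamma_u$ some neuron of $\hat\theta$ vanishes. Except at finitely many points, this neuron is unique and locally constant along the curve. At an exceptional point, the nearby kinks lie on the four rays of two neurons of $\hat\theta$. If no other curve passes through the point, then $\Gamma_u$ is straight there, so its two rays belong to the same neuron of $\hat\theta$. If another curve does pass through it, then the four rays of $\theta$ are the four rays of $\hat\theta$. They alternate in both networks, so the conclusion is the same. Hence a single neuron $\hat u$ of $\hat\theta$ vanishes along all of $\Gamma_u$.

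Let $u,v$ be ordinary neurons of layers $m,m+1$. By (C3) their curves meet in $Q^\circ$. At such a point the kinks form four rays, and $\Gamma_v$ bends. Lemma \ref{lem:local}(b) for $\hat\theta$ places $\hat v$ in a strictly later layer than $\hat u$. Every layer has an ordinary neuron and both networks have $L$ layers. Thus $\hat u$ is always in the same layer as $u$.

A neuron of $\hat\theta$ that is not of the form $\hat u$ has no zero in $Q^\circ$. Otherwise it would have a zero there at which no other neuron of $\hat\theta$ vanishes. By Lemma \ref{lem:local}(a) this would be a kink, and so a zero of some $\hat u$, a contradiction.

\emph{Step 2. The ordinary neurons are determined on $Q^\circ$ up to sign.} For $0\le m\le L$, let $E_m$ be the space of functions on $Q^\circ$ spanned by $1,s,t$ and the outputs $y_u$ of the ordinary neurons in layers $1,\dots,m$. By (C1) and induction, the entries of $\z^{(m)}$ lie in $E_{m-1}$ and those of $\y^{(m)}$ lie in $E_m$. We need two facts.
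\begin{itemize}
\item[(i)] The listed generators of $E_m$ are linearly independent on every nonempty open subset of $Q^\circ$ that meets all the curves of layers $1,\dots,m$.
\item[(ii)] If $v$ is ordinary in layer $m+1$ and $f\in E_m$ vanishes on $\Gamma_v$, then $f$ is a multiple of $z_v$.
\end{itemize}
For (i), consider a relation that involves some $y_u$, and choose such a $u$ in the latest layer. The open set contains a point of $\Gamma_u$ where only $u$ vanishes. Near that point every other term is affine, while $y_u$ is not. This is impossible, and $1,s,t$ are independent.

For (ii), we first show that $f=\lambda z_v$ near each point of $\Gamma_v$, for some $\lambda$. If no earlier neuron vanishes at the point, both functions are affine and this is clear. If an earlier neuron $u$ vanishes, then \eqref{bend} holds and $f=\xi+\omega'\s(z_u)$ with $\xi$ affine. Vanishing on the ray of $\Gamma_v$ in $\{z_u<0\}$ gives $\xi=\lambda\zeta$. Vanishing on the other ray then gives $\omega'=\lambda\omega$. Since $\Gamma_v$ is connected, $\lambda$ is the same at all its points. Thus $f-\lambda z_v$ vanishes on a neighborhood of $\Gamma_v$, and it is zero by (i) and (C3).

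Now assume that the entries of $\hat\y^{(m)}$ lie in $E_m$, as they do for $m=0$. For ordinary $v$ in layer $m+1$, fact (ii) gives $\hat z_{\hat v}=\lambda_vz_v$ on $Q^\circ$. Here $\lambda_v\ne0$ by Lemma \ref{lem:local}. Different $v$ have different curves, and hence different $\hat v$. Exactly one neuron of this layer of $\hat\theta$ is left over, and by Step 1 it has constant sign on $Q^\circ$. Since $\s(-r)=\s(r)-r$, the entries of $\hat\y^{(m+1)}$ lie in $E_{m+1}$. This completes the induction.

We now permute and rescale $\hat\theta$, giving up unit norms for the moment, so that
\begin{equation}\label{ord}
\hat z^{(m)}_j=\pm z^{(m)}_j\quad\text{on }Q^\circ,\qquad j\ge2 .
\end{equation}
Let $S_m$ be the set of $j\ge2$ for which the sign is negative. Let $B_m$ be the diagonal $0/1$ matrix with ones at $S_m\cup\{1\}$.

\emph{Step 3. The signs are positive for $m<L$.} Write $\equiv$ for equality on $Q^\circ$ up to an additive constant. By (C1) and (G2), $z_1^{(m)}$ is nonconstant on $Q^\circ$. Together with (i), this shows that
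\begin{equation}\label{indep}
\ba\cdot\y^{(m)}\equiv0\quad\Longrightarrow\quad\ba=0,\qquad 0\le m\le L .
\end{equation}

Call $\ba$ \emph{shared} at layer $m\ge1$ if $\ba\cdot\y^{(m)}\equiv\hat\ba\cdot\hat\y^{(m)}$ for some $\hat\ba$. The functions $y_1^{(m)}$, $\hat y_1^{(m)}$ and $\hat y_j^{(m)}-y_j^{(m)}$ all lie in $E_{m-1}$. Hence (i) gives $\hat a_j=a_j$ for $j\ge2$, and what remains is
\begin{equation}\label{shared}
\hat a_1\hat y_1^{(m)}\equiv\ba^TB_m\z^{(m)}\equiv\ba^TB_m\W^{(m)}\y^{(m-1)} .
\end{equation}

The vector $\br_m$ is shared, by \eqref{ord} if $m<L$ and by $N_{\hat\theta}=N_\theta$ if $m=L$. Let $m<L$. On $Q^\circ$, the output $\hat y_1^{(m+1)}$ is an affine function of $\hat\y^{(m)}$. So \eqref{shared}, applied to $\br_{m+1}$, shows that $\br_{m+1}^TB_{m+1}\W^{(m+1)}$ is also shared at layer $m$. Apply \eqref{shared} to these two shared vectors. Both left sides are multiples of $\hat y_1^{(m)}$, so by \eqref{indep} the rows \eqref{rows} are dependent. Condition (G3) forces $S_m=\emptyset$.

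\emph{Step 4. The carriers and the last layer.} Put $q_m=z_1^{(m)}$ for $m<L$ and $q_L=\bc^TB_L\z^{(L)}/c_1$. These functions are nonconstant on $Q^\circ$ by (G2). By \eqref{shared} for $\br_m$, the output $\hat y_1^{(m)}$ is nonconstant, so the constant sign of this neuron is positive. After rescaling it, we have
\begin{equation}\label{car}
\hat y_1^{(m)}=\hat z_1^{(m)}=\mu_m(q_m-\kappa_m)\quad\text{on }Q^\circ,\qquad\mu_m=\pm1,\quad\kappa_m\in\R .
\end{equation}
Let $\psi_m(r)=\max(r,\kappa_m)$ if $\mu_m=1$, and $\psi_m(r)=\min(r,\kappa_m)$ if $\mu_m=-1$. On all of $\Pi$, define $\tilde\y^{(0)}=\y^{(0)}$ and
\[
\tilde y_1^{(m)}=\kappa_m+\mu_m\hat y_1^{(m)},\quad \tilde y_j^{(m)}=\hat y_j^{(m)}\ \ (j\ge2),\quad
\tilde\z^{(m)}=\W^{(m)}\tilde\y^{(m-1)}+\bb^{(m)} .
\]
Form $\tilde q_m$ from $\tilde\z^{(m)}$ as $q_m$ was formed from $\z^{(m)}$.

On $Q^\circ$ we have $\tilde\y^{(m)}=\y^{(m)}$ for $m<L$. Thus \eqref{ord} and \eqref{car}, with tildes on their right sides, are identities between affine functions of $\tilde\y^{(m-1)}$. By \eqref{indep} their coefficients agree, so they hold on all of $\Pi$. The derivation of \eqref{shared} also gives $\hat c_j=c_j$ for $j\ge2$ and $\hat c_1=\mu_Lc_1$. Consequently, on $\Pi$,
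\begin{equation}\label{modified}
\tilde y_1^{(m)}=\psi_m(\tilde q_m),\quad \tilde y_j^{(m)}=\s(\pm\tilde z_j^{(m)})\ \ (j\ge2),\quad N_{\hat\theta}=\bc\cdot\tilde\y^{(L)}+c_0 .
\end{equation}
The minus sign occurs only for $m=L$ and $j\in S_L$. The constant is $c_0$ because $\bc\cdot\tilde\y^{(L)}=\bc\cdot\y^{(L)}$ on $Q^\circ$. We must show that $S_L=\emptyset$ and $\psi_m=\s$.

Call a point of $\Pi\cap\intr D$ \emph{regular} if no neuron of either network vanishes there. Such points are dense. At a regular point $\partial_sN_\theta=g(A)$, where $A$ is the pattern of $\theta$. By \eqref{modified}, $\partial_sN_{\hat\theta}=g(\tilde A)$, with $g$ still formed from the weights of $\theta$. The first entry of $\tilde A_m$ is $\psi_m'(\tilde q_m)\in\{0,1\}$. Its $j$-th entry is $\s'(\tilde z_j^{(m)})$, except that for $m=L$ and $j\in S_L$ it is $\psi_L'(\tilde q_L)-\s'(-\tilde z_j^{(L)})$. Therefore (G2) gives
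\begin{equation}\label{same}
\tilde A=A\ \text{ at regular points where each layer of $\theta$ has a positive neuron.}
\end{equation}
By (C4), this applies near $\x_m$ for $m\ne k$, and near $\x_k$ on the side $z_1^{(k)}>0$.

Take a regular point near $\x_L$ with $z_1^{(L)}<0$. There $A_L=\operatorname{diag}(0,1,\dots,1)$. So $\psi_L'(\tilde q_L)=0$, and the entries of $\tilde A_L$ at $S_L$ are at most $0$. Hence $S_L=\emptyset$ and $q_L=z_1^{(L)}$.

Next treat the layers $m\ne k$ in increasing order, assuming $\psi_i=\s$ for $i<m$, $i\ne k$. At regular points near $\x_m$, the carrier of layer $k$ of $\theta$ is positive, so by \eqref{same} $\psi_k$ acts there as the identity. It follows that $\tilde\z^{(m)}=\z^{(m)}$ at these points. Now \eqref{same} gives $\psi_m'(r)=\s'(r)$ for a dense set of $r$ near $0$. This forces $\psi_m=\s$.

For the remaining layer we have $\tilde\z^{(k)}=\z^{(k)}$, and \eqref{same} gives $\psi_k(r)=r$ for small $r>0$. If $\psi_k\ne\s$, then $\psi_k$ is the identity near $0$. In that case all the $\tilde z_u$ and $z_u$ agree at $\x_k$, and \eqref{modified} is affine near $\x_k$. But $\x_k$ is a kink by Lemma \ref{lem:local}(a). Hence $\psi_k=\s$.

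Thus $\mu_m=1$ and $\kappa_m=0$ for all $m$, and the two restricted networks have identical parameters.

\emph{Step 5. Directions outside $\Pi$.} Let $u$ be in layer $1$. Choose a kink, on $\Gamma_u$ or at $\x_1$, where only $u$ vanishes. In a neighborhood of this point in $\R^d$, the two networks differ from affine functions by $\gamma\s(z_u)$ and $\gamma\s(\hat z_u)$, with $\gamma\ne0$. So $z_u$ and $\hat z_u$ have the same zero hyperplane and are proportional. They agree and are nonconstant on $\Pi$, so they are equal.

We have shown that $\hat\theta$ arises from $\theta$ by permuting and rescaling. Both lie in $\M$, so the rescaling is trivial.
\end{proof}

\subsection{Identifiability among All Networks}

We now exclude non-generic competitors, and also sequences of competitors with unbounded parameters. We use two standard facts \cite[Section 2.8]{BCR}. A semialgebraic map does not increase dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for every nonempty semialgebraic set $Y$.

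\begin{proposition}\label{prop:all}
Let {\rm(C1)--(C4)} hold on a nonempty open set $V\subset\M$. Then some $\theta\in V$ satisfies the following: for every constraint $\Omega$ with $\theta\notin\M_\Omega$, there is a finite set $X\subset D$ for which \eqref{gap} holds.
\end{proposition}

\begin{proof}
Let $n=\dim\M$. By Lemma \ref{lem:null} we may shrink $V$ so that it is semialgebraic and disjoint from $Z$. For finite $X\subset D$, define $\Phi_X(\theta)=(N_\theta(\x))_{\x\in X}$ on $\M$. This map is semialgebraic, locally Lipschitz, and smooth on an open set of full measure.

Choose $X$ and a smooth point in $V$ so that the rank $r$ of $\Phi_X$ at that point is as large as possible. The rank is constant nearby. So there is a coordinate box $(\xi_1,\dots,\xi_n)$ in $V$ on which $\Phi_X$ depends only on $\xi_1,\dots,\xi_r$. Suppose $r<n$. For any $\x\in D$, maximality of $r$ gives $\partial N_\theta(\x)/\partial\xi_n=0$ almost everywhere in the box. By the Lipschitz property, $N_\theta(\x)$ does not depend on $\xi_n$. Then infinitely many points of $V$ give the same function, contrary to Proposition \ref{prop:generic}. Hence $\dim\Phi_X(V)=n$.

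Let $H$ be the set of limits of convergent sequences $\Phi_X(\theta_i)$ with $\theta_i\in\M$ and $\|\theta_i\|\to\infty$. It lies in a projection of $\overline Y\setminus Y$, where
\[
Y=\left\{\left(\theta/(1+\|\theta\|),\ \Phi_X(\theta)\right):\ \theta\in\M\right\}.
\]
Thus $H\cup\Phi_X(Z)$ lies in a semialgebraic set of dimension less than $n$. Choose $\theta\in V$ with $\Phi_X(\theta)$ outside that set.

Every $\hat\theta\in\M$ with $N_{\hat\theta}=N_\theta$ on $D$ is then generic, and so is a permutation of $\theta$. If $\theta\notin\M_\Omega$, none of these lies in $\M_\Omega$. Since $\Phi_X(\theta)\notin H$, the set
\[
\{\hat\theta\in\M_\Omega:\ \|\Phi_X(\hat\theta)-\Phi_X(\theta)\|\le\delta\}
\]
is compact for some $\delta>0$. It is covered by the open sets $\{\hat\theta:N_{\hat\theta}(\x)\ne N_\theta(\x)\}$, $\x\in D$. Add the points of a finite subcover to $X$. The sum in \eqref{gap} is then bounded away from zero on this compact set, and exceeds $\delta^2$ on the rest of $\M_\Omega$.
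\end{proof}

\section{Optimality of the Constraints}\label{sec:optimal}

We first build a network that contains a prescribed neuron. Its weight matrices have rank one, so it is highly redundant. We then show that an arbitrarily small perturbation of it satisfies (C1)--(C4).

\subsection{A Network of One Variable}

Let $\bp,\be,\be'$ and $k<L$ be given. Choose numbers $s_1,\dots,s_L$ with $\x_m=\bp+s_m\be\in\intr D$, such that $s_k<0$ while the other $s_m$ are positive and strictly decreasing in $m$. Let $\ba^{(k)}\in\R^{J_k}$ be any unit vector with no zero entries and $a_1^{(k)}>0$. Put
\[
\ba^{(m)}=(-1,1,\dots,1)^T/\sqrt{J_m},\qquad m\ne k,
\]
and let $\varepsilon_j^{(m)}$ be the sign of $a_j^{(m)}$. Starting from $F_0=s=\be\cdot(\x-\bp)$, define $h_m=|F_{m-1}(\x_m)|$ and
\begin{equation}\label{base}
\begin{split}
z_1^{(m)}&=\varepsilon_1^{(m)}F_{m-1}+h_m,\qquad z_j^{(m)}=\varepsilon_j^{(m)}F_{m-1}\quad(j\ge2),\\
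F_m&=\ba^{(m)}\cdot\y^{(m)}-a_1^{(m)}h_m .
\end{split}
\end{equation}
The rows of the weight matrices are $\pm\be$ and $\pm\ba^{(m-1)}$. With any output layer, this defines a point $\theta_0\in\M$.

We have $F_m=f_m(F_{m-1})$, where, omitting the superscripts,
\[
f_m(r)=a_1\left(\s(\varepsilon_1r+h_m)-h_m\right)+\sum_{j\ge2}a_j\,\s(\varepsilon_jr).
\]
Each term is nondecreasing and vanishes at $r=0$. Provided $h_m>0$, the following hold.
\begin{itemize}
\item For $m\ne k$, $f_m$ is strictly increasing on $\R$, and $f_m(r)=\sqrt{J_m}\,r$ on $[0,h_m]$.
\item The function $f_k$ is strictly increasing on $[-h_k,\infty)$, and $f_k(r)=\|\ba^{(k)}_+\|_1\,r$ for $r\ge0$.
\end{itemize}
By induction, every $h_m$ is positive and every $F_m$ is a nondecreasing function of $s$ that vanishes at $0$. It is strictly increasing for $s\ge s_k$, and for all $s$ if $m<k$.

Therefore the ordinary neurons vanish only at $s=0$. The carrier of layer $m$ vanishes only at $s=s_m$, changes sign there, and is positive on the side containing $s=0$. So $\theta_0$ satisfies (C1), (C2) and (C4) for any $\rho<\min_m|s_m|$ with $Q\subset\intr D$.

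Since $0<s_{k+1}<s_m$ for $m<k$, we also obtain
\begin{equation}\label{height}
h_{k+1}=s_{k+1}\sqrt{J_1\cdots J_{k-1}}\ \|\ba_+^{(k)}\|_1 .
\end{equation}
The carrier and the ordinary neurons of layer $k+1$ have parameters
\begin{equation}\label{target}
\left(-\ba^{(k)},\ h_{k+1}+a_1^{(k)}h_k\right)\qquad\text{and}\qquad\left(\ba^{(k)},\ -a_1^{(k)}h_k\right),
\end{equation}
respectively. Note that $h_k\to0$ as $s_k\to0$.

\subsection{Perturbation of the Network}

All the curves of $\theta_0$ coincide. We make them cross by tilting the carriers one after another.

\begin{proposition}\label{prop:perturb}
Every neighborhood of $\theta_0$ in $\M$ contains a nonempty open set on which {\rm(C1)--(C4)} hold.
\end{proposition}

\begin{proof}
Let $U$ be a small open neighborhood of $\theta_0$ in the full parameter space. Condition (C1) and the boundary signs in (C2) persist in $U$. So does (C4): each carrier changes sign along a short segment through $\x_m$ on which all other neurons have strict signs.

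Write $\varepsilon_u$ for the sign attached to neuron $u$. In $U$, the function $\varepsilon_uz_u$ is strictly increasing in $s$ for $u$ in layer $1$. Also, the weight from $u$ to a neuron $v$ of the next layer has sign $\varepsilon_u\varepsilon_v$. So $\varepsilon_vz_v$ is a constant plus a positive combination of the functions $\varepsilon_uy_u$. By induction these are nondecreasing in $s$ on $Q$, and the one that belongs to the carrier is strictly increasing. This proves (C2) in $U$. The endpoints of the curves depend continuously on the parameters, so (C3) is an open condition in $U$.

To find a point where it holds, we modify the carriers of layers $1,\dots,L-1$ in turn and leave all other parameters fixed. The ordinary neurons of layer $m$ then keep the form $\pm F_{m-1}$, with $F_{m-1}$ given by the same formula as before. They share one curve, which we call $\Gamma_m$.

Suppose that $\Gamma_1,\dots,\Gamma_m$ cross pairwise. Suppose also that some affine function $T_m$ of $\y^{(m-1)}$ has opposite signs at the endpoints of $\Gamma_m$. For $m=1$ we take $T_1=t$. Add $\eta T_m$ to $z_1^{(m)}$, with $\eta>0$ so small that the parameters stay in $U$. This does not move $\Gamma_1,\dots,\Gamma_m$, and
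\[
F_m=a_1^{(m)}\eta\,T_m\quad\text{on }\Gamma_m .
\]
So $F_m$ has opposite signs at the endpoints of $\Gamma_m$. As $F_m$ is strictly increasing in $s$, its zero curve $\Gamma_{m+1}$ crosses $\Gamma_m$. For $\eta=0$ the two curves coincide. Hence for small $\eta$, the curve $\Gamma_{m+1}$ also crosses $\Gamma_1,\dots,\Gamma_{m-1}$.

The output $y_2^{(m)}$ is now zero at one endpoint of $\Gamma_{m+1}$ and positive at the other. We can therefore continue with $T_{m+1}=y_2^{(m)}-\delta$ for a small $\delta>0$.

Thus (C1)--(C4) hold on a nonempty open subset of $U$. The conditions are invariant under rescaling, and rescaling to unit weights is a continuous open map onto $\M$ that fixes $\theta_0$. Since $U$ can be arbitrarily small, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to choose the data in \eqref{base} so that $\theta_0\notin\M_\Omega$. Indeed, $\M_\Omega$ is closed, so Proposition \ref{prop:perturb} then gives an open set $V$ disjoint from $\M_\Omega$, and Proposition \ref{prop:all} gives \eqref{gap}.

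Let $(\w,b)\in P_m\setminus\Omega_m$ be the omitted point. Since $\Omega_m$ is closed, we may replace it by any sufficiently close point. There are three cases.
\begin{enumerate}
\item Let $m=1$. We may assume that the hyperplane $\w\cdot\x+b=0$ contains a point $\bp\in\intr D$. Take $\be=\w$, $k=1$, and $\ba^{(1)}$ with positive entries. The ordinary neurons of layer $1$ have parameters $(\w,b)$.

\item Let $m\ge2$, and let $\w$ have no negative entry. Then $b=0$ by \eqref{Pm}, and we may assume that all entries of $\w$ are positive. Take $k=m-1$ and $\ba^{(k)}=\w$. By \eqref{target}, the ordinary neurons of layer $m$ tend to $(\w,0)$ as $s_k\to0$.

\item Let $m\ge2$, and let $\w$ have a negative entry. After permuting and perturbing, we may assume that $w_1<0$, that no entry is zero, and that $0<b<R_{m-1}\|\w_-\|_1$. Take $k=m-1$, $\ba^{(k)}=-\w$ and
\[
s_m=\frac{b\,\operatorname{diam}(D)}{R_{m-1}\|\w_-\|_1}<\operatorname{diam}(D).
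\]
The convex set $\intr D$ has the same diameter as $D$, so we can choose $\bp$ and $\be$ with $\bp,\ \bp+s_m\be\in\intr D$. Choose the other positive $s_i$ close to $s_m$, in the required order. By \eqref{height} and \eqref{Rm}, $h_m=b$. By \eqref{target}, the carrier of layer $m$ tends to $(\w,b)$ as $s_k\to0$.
\end{enumerate}
In each case $\theta_0\notin\M_\Omega$ once $|s_k|$ is small, which proves \eqref{gap}.

A symmetric constraint that omits a point of $P_m$ also omits one with $b\ge0$. Together with Proposition \ref{prop:upper}, this proves the last statement of the theorem. \hfill$\square$

\section{Examples}\label{sec:examples}

\subsection{The Unit Square}

The two-dimensional tests of \cite{QZX} use $D=[0,1]^2$, where $\operatorname{diam}(D)=X_B=\sqrt2$. The table lists the threshold bounds for their deep structures, layer by layer, in units of $X_B$.
\begin{center}
\begin{tabular}{lll}
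\hline
Structure & Bounds \eqref{old} & Optimal bounds\\
\hline
$\{2,20,10,1\}$ & $1,\ 2$ & $1,\ \sqrt{20}$\\
$\{2,10,10,10,10,1\}$ & $1,\ 2,\ 4,\ 8$ & $1,\ \sqrt{10},\ 10,\ 10\sqrt{10}$\\
\hline
\end{tabular}
\end{center}
In both cases the constrained networks represent strictly fewer functions than the unconstrained ones, and some of the missing functions are not even pointwise limits of constrained networks. For constant width $J$, the optimal bound is $(J/4)^{(m-1)/2}$ times the bound \eqref{old}.

The widths are absent from \eqref{old} because the recursion in \cite[Section 4.2]{QZX} uses a bound on each entry of $\y^{(m)}$ as a bound on its Euclidean norm. Corollary \ref{cor:box} shows that the missing factor $\sqrt{J_m}$ must be paid in full at every layer.

\subsection{Symmetric Domains}

If $D=-D$, then $\operatorname{diam}(D)=2X_B$ and $R_2=2\sqrt{J_1}\,X_B>2X_B$. On such a domain, \eqref{old} loses functions for every structure covered by Theorem \ref{thm:main}.

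\subsection{Another Normalization}

The growth is a consequence of the Euclidean normalization. If one requires $\|\w\|_1=1$ in layers $m\ge2$, the proof of Proposition \ref{prop:upper} shows that $|b|\le\operatorname{diam}(D)$ suffices in all those layers, whatever the depth and widths.

\section{Summary}\label{sec:summary}

We determined the smallest symmetric constraint that preserves all functions of a deep ReLU network with fixed structure and unit weights. After the first layer, it consists of the hyperplanes that meet an explicit cube, and its largest threshold in layer $m$ is $\operatorname{diam}(D)\sqrt{J_1\cdots J_{m-1}}$. One additional neuron removes this growth.

Three questions remain open. The lower bound does not cover $d=1$ or layers of width one. For constraints that are not symmetric, we proved that the half $b\ge0$ of $P_m$ is needed, but did not determine how much of the other half is. Finally, the proof does not estimate the size of the error in \eqref{gap}.

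\end{document}
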